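\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\allowdisplaybreaks

\begin{document}
\title{Sequential Spectral Clustering of Data Sequences with the Optimal Exponent and the Least Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sequential clustering of i.i.d.\ data sequences, where the target is the spectral clustering of their unknown distributions. Chandran, Reddy and Bhashyam gave an algorithm that stores every sample and is exponentially consistent under strong separation conditions. We give a finite-state algorithm, FS-SEQ-SPEC, that stores no samples and has error probability at most $\delta$ whenever the target is well defined. For the Gaussian kernel and distributions with densities, we show that the best exponent of any algorithm is the Kullback--Leibler divergence to the nearest differently clustered instance, and we find exactly how much memory it needs. An algorithm with $W$ states and access to the time index can attain this exponent if and only if $W/\log\log(1/\delta)\to\infty$. In that regime, FS-SEQ-SPEC attains it on all such instances at once.
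\end{abstract}

\section{Introduction}
Clustering sorts a collection of objects into groups of similar ones. Spectral clustering (SPEC) \cite{njw} does this through the leading eigenvectors of a normalized affinity matrix, and it can recover groups that center-based and linkage-based methods miss.

Here the objects are data sequences, each drawn i.i.d.\ from an unknown distribution. The sample size may be fixed, as in \cite{wang}, or chosen by a stopping rule, as in the sequential $K$-medoids \cite{kmed} and single linkage \cite{slink} algorithms. Chandran, Reddy and Bhashyam \cite{crb} introduced the sequential spectral algorithm SEQ-SPEC. Their main theorem states that, under separation conditions based on \cite{njw}, its stopping time $N$ and error event $E_N$ satisfy
\begin{equation}\label{eq:source}
\E[N]\le -G\log \Prob[E_N]\,(1+o(1))
\end{equation}
for some $G>0$. No lower bound is given, the error bound involves constants of the unknown instance, and all samples are stored. The revised version of \cite{crb} extends the theorem to a variant that keeps a block of recent samples and real-valued distance estimates.

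Two other lines of work bear on \eqref{eq:source}. With unlimited memory, Ramdas \cite{ramdas}, building on \cite{ram}, characterizes when one sequential test attains the best coefficient of $\log(1/\delta)$ at every alternative. That coefficient is given by a Kullback--Leibler (KL) projection for weakly compact nulls, but not in general. Like ours, his construction combines countably many finite-block tests, although it does so in a real-valued mixture. Testing with finite memory goes back to Cover \cite{cover} and Hellman and Cover \cite{hc}; see the survey \cite{bos}. The closest work is by Wu, Wang and Deng \cite{wwd}, on streaming mean estimation. They validate a candidate on fresh data, show that a $W$-state test of fixed power between two Gaussians has error at least $e^{-O(Wn/\log n)}$, and obtain the corresponding sample--memory trade-off. The scale $\log\log(1/\delta)$ and the shape of our trade-off \eqref{eq:trade} thus appear there first. Bounds up to constant factors, however, do not decide how much memory the optimal constant needs.

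In this work, we settle that question for spectral clustering. We propose FS-SEQ-SPEC, which has a prescribed number $W$ of states and error probability at most $\delta$ on every instance with a well-defined clustering. If $W/\log\log(1/\delta)\to\infty$, however slowly, it satisfies \eqref{eq:source} with an explicit $G$ and without separation conditions. On a class of instances that includes all densities under the Gaussian kernel, this $G$ is the best possible even with unlimited memory. We then prove that $O(\log\log(1/\delta))$ states never attain it on any instance in that class, whatever the implied constant.

\section{Problem Setup and Preliminaries}
There are $M$ independent data sequences with values in a measurable space $\cX$. Sequence $i$ is i.i.d.\ with law $p_i$. At time $t$ we observe $X_t\in\cX^M$, one sample from each sequence. We identify the instance $P=(p_1,\dots,p_M)$ with the product measure, so $\KL(P\|Q)=\sum_i\KL(p_i\|q_i)$.

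Let $k$ be a measurable kernel with $0\le k\le B$, separable reproducing kernel Hilbert space $\cH$ and feature map $\phi$. Write $\mu(q)=\int\phi\,dq$. The Maximum Mean Discrepancy (MMD) \cite{gretton} is $d_{ij}=\|\mu(p_i)-\mu(p_j)\|$. As in \cite{crb}, set
\[
A_{ij}=e^{-d_{ij}^2/2\sigma_a^2}\mathbf 1\{i\ne j\},\qquad L=D^{-1/2}AD^{-1/2},
\]
where $D$ is the diagonal matrix of row sums of $A$. Fix $2\le K<M$. The spectral points $Y_i$ are the normalized rows of the matrix of the top $K$ orthonormal eigenvectors of $L$. No row vanishes, because the top eigenvector is positive.

\begin{definition}
$P$ is \emph{regular} if $\lambda_K(L)>\lambda_{K+1}(L)$ and a unique partition $\cD(P)$ into $K$ clusters minimizes the $K$-means cost of the spectral points. The set of regular instances is $\cG$.
\end{definition}

Regularity only says that the target is unambiguous. The conditions in the revised version of \cite{crb} give an eigengap and put the spectral points within total squared distance less than $1/8$ of $K$ orthonormal vectors. The true partition then costs less than $1/8$ and every other one more than $1/4$, so those instances are regular.

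Let $\Alt(\cD)=\{Q\in\cG:\cD(Q)\ne\cD\}$ and $\Alt(P)=\Alt(\cD(P))$. Define
\begin{align*}
I(P)&=\inf_{Q\in\Alt(P)}\KL(P\|Q),\\
\Delta(P)&=\inf_{Q\in\Alt(P)}\max_{i,j}|d_{ij}(P)-d_{ij}(Q)|.
\end{align*}
Under an eigengap, the spectral projector, and hence each $K$-means cost, is continuous in $(d_{ij})$. So $\Delta(P)>0$, and $\Alt(P)$ is open for the MMD. Exchanging two suitable sequences of $P$ gives a member of $\Alt(P)$. Mixing it with a little of $P$, coordinatewise, shows that $I(P)<\infty$.

Fix refining finite partitions $\Pi_m$ of $\cX$ such that, for each $x$, the diameter $\varepsilon_m(x)$ of the image under $\phi$ of the cell of $x$ tends to zero. A countable base of $\cH$ provides them. For finite $\cX$ we use singletons. Let $P^m$ denote the restriction of $P$ to the product partition, and put
\[
I_m(P)=\inf_{Q\in\Alt(P)}\KL(P^m\|Q^m),\quad J(P)=\lim_m I_m(P).
\]
By data processing, $I_m$ is nondecreasing and $J\le I$.

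\begin{definition}
Let $\cH_i$ be the orthogonal complement of the functions in $\cH$ that are $p_i$-a.s.\ constant. A regular instance is \emph{rich} if either $\bigcap_i\cH_i$ is infinite dimensional, or $\cX$ is finite and every $p_i$ has full support.
\end{definition}

For the Gaussian kernel on $\mathbb R^d$, used in \cite{crb}, every regular instance with densities is rich. Indeed, the functions in $\cH$ are analytic and vanish at infinity, so $\cH_i=\cH$.

An algorithm is \emph{$\delta$-correct} if, under every $Q\in\cG$, it stops with an output other than $\cD(Q)$ with probability at most $\delta$. Optimality always refers to this class, since a rule that outputs $\cD(P)$ at once never errs under $P$. We write
\[
\ell=\log(1/\delta)
\]
and assume $\ell\ge3$.

We measure memory as in \cite{cover}. A \emph{$W$-state algorithm} holds a state $S_t\in[W]$. At time $t\ge1$, a possibly randomized function of $(t,S_{t-1},X_t)$ either gives $S_t$, or stops and gives the output. The time index and the description of these functions are free. Storing the time index would add about $\log_2 t$ bits.

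\section{Finite-State Sequential Spectral Clustering (FS-SEQ-SPEC)}
A \emph{$(w,n,a)$-test for $\cD$} is a $w$-state procedure that reads $n$ observations and then accepts or rejects. It must accept with probability at most $e^{-a}$ under every $Q\in\Alt(\cD)$. We call $a$ its level. Every run of a test uses fresh observations.

\begin{lemma}\label{lem:basic}
\textup{(i)} There is a list $\tau_1,\tau_2,\dots$ of $(w_j,n_j,a_j)$-tests, with $a_j\ge4$ and rates $\rho_j=(a_j-2)/n_j$, with the following property. For every $P\in\cG$ and $\rho<J(P)$, some $\tau_j$ is a test for $\cD(P)$, has $\rho_j>\rho$, and rejects under $P$ with probability at most $1/(8a_j)$.

\textup{(ii)} There are families $(\sigma_{j,x})_{x\ge3}$, $j\ge1$, where $\sigma_{j,x}$ is a $4$-state test of level $x$ and length at most $e^{c_jx}$, with the following property. For every $P\in\cG$, some family consists of tests for $\cD(P)$ that reject under $P$ with probability at most $1/8$.
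\end{lemma}

Given a $(w,n,a)$-test $\tau$ with $a\ge4$, define $\tau[r,b,u]$ as follows. A \emph{group} is $r$ runs of $\tau$, and it passes if fewer than $r/a$ of them reject. A \emph{round} is $b$ groups, and it passes if at least one group passes. The new test runs $u$ rounds and accepts if all of them pass.

\begin{lemma}\label{lem:amp}
$\tau[r,b,u]$ has $wr+2$ states, length $nrbu$ and level $u((a-2)r-\log b)$. If $\tau$ rejects under $P$ with probability at most $1/(2a)$, then $\tau[r,b,u]$ does so with probability at most $ue^{-rb/(2a^2)}$.
\end{lemma}

We now fix the parameters. By Hoeffding's inequality, there are nondecreasing integers $H_z$ with the following property under any instance. If each of $\tau_1,\dots,\tau_z$ is run $H_z$ times, then every rejection frequency is within $1/(8a_j)$ of its mean, except with probability at most $\min\{1,\rho_1,\dots,\rho_z\}/z$. Put
\[
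C_z=(z+1)\sum_{j\le z}(w_j+n_j)(H_z+6a_j^2).
\]
The validation tests are $\tau_j^*=\tau_j[r_j,1,u_j]$, where
\[
r_j=\lceil4a_j^2\log\ell\rceil,\qquad u_j=\left\lceil\frac{\ell+1}{(a_j-2)r_j}\right\rceil .
\]
For a state budget $W'\ge4$ and $i,j\ge1$, put
\[
x=\ell+2\log(3ij),\quad r=\min\{\lfloor (W'-2)/4\rfloor,\lceil\log x\rceil\}.
\]
If $r\ge1$ and $b=\lceil64(\log x)/r\rceil$ satisfies $\log b\le r$, the fallback test $\theta_{ij}$ is $\sigma_{j,4}[r,b,\lceil x/r\rceil]$. Otherwise it is $\sigma_{j,x}$. Its length is denoted by $n_{ij}$.

\begin{algorithm}
\caption{FS-SEQ-SPEC}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $\delta$, $W\ge4$
\STATE Let $z\ge0$ be the largest integer with $C_z\le\min\{W/\log\ell,\sqrt\ell\}$, where $C_0=0$. Set $W'=\lfloor W/(z+1)\rfloor$.
\STATE \textbf{Selection:} Run each of $\tau_1,\dots,\tau_z$ in turn $H_z$ times. Among the indices $j$ with rejection frequency at most $1/(4a_j)$, keep one, $\hat\jmath$, with the largest $\rho_j$. Set $\hat\jmath=0$ if there is none.
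\STATE \textbf{Validation:} If $\hat\jmath\ne0$, run $\tau^*_{\hat\jmath}$ and stop if it accepts.
\STATE \textbf{Fallback:} Run the tests $\theta_{ij}$ in increasing order of $i^2j^2n_{ij}$, and stop when one accepts.
\STATE \textbf{Output:} the configuration of the accepting test
\end{algorithmic}
\end{algorithm}

Line 3 finds a fast test for the instance at hand, and Line 4 raises its level to $\ell+1$ using a counter with $O(\log\ell)$ values. Line 5 ensures termination on every regular instance. Its schedule follows Levin's universal search \cite{levin}.

\section{Performance Analysis of FS-SEQ-SPEC}
We first show that FS-SEQ-SPEC is correct and stops (Theorem~\ref{th:stop}), and then bound its stopping time (Theorem~\ref{th:upper}). Complete proofs are in the Technical Appendix.

\begin{theorem}\label{th:stop}
For every $W\ge4$ and $\ell\ge3$, FS-SEQ-SPEC is a $\delta$-correct $W$-state algorithm, and $\E_P[N]<\infty$ for all $P\in\cG$.
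\end{theorem}
\begin{proof}[Proof sketch]
The wrong-acceptance probabilities sum to less than $\delta$. For a suitable $j$, each $\theta_{ij}$ accepts with probability at least $1/2$ and finishes in time polynomial in $i$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $P\in\cG$, let $W=W(\delta)$, and let $\delta\to0$.

\textup{(a)} If $W/\log\ell\to\infty$, then
\[
\E_P[N]\le(1+o(1))\,\ell/J(P).
\]
Hence \eqref{eq:source} holds with $G=1/J(P)\le2B/\Delta(P)^2$. If $P$ is rich, then $J(P)=I(P)$.

\textup{(b)} If $W\ge5\log\log\ell$, then
\begin{equation}\label{eq:trade}
\E_P[N]=O_P\!\left(\ell+\frac{\ell\log\ell}{W}\right).
\end{equation}
\end{theorem}
\begin{proof}[Proof sketch]
In (a), $z\to\infty$, so the selected rate approaches $J(P)$ and the fallback is rarely reached. Part (b) follows from the lengths of the fallback tests.

The identity $J=I$ cannot be taken from compactness, since $\Alt(P)$ need be neither closed nor tight. We use instead an invariance of SPEC: adding one constant to all $d_{ij}^2$, $i\ne j$, leaves $L$ unchanged. This gives enough room to turn an approximate alternative into an exact one at vanishing cost in divergence.
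\end{proof}

\section{Memory Needed for the Optimal Exponent}
The next theorem applies to all algorithms, including randomized ones and ones tuned to $P$. Part (a) is the classical change-of-measure bound (see, e.g., \cite{chernoff}), and part (c) is the counterpart for clustering of the bound in \cite{wwd}. Part (b) is our main converse.

\begin{theorem}\label{th:lower}
Let $P\in\cG$, and consider $\delta$-correct algorithms along any sequence $\delta\to0$. There is a constant $c_P>0$, independent of the algorithms, such that the following hold.

\textup{(a)} With any amount of memory, $\limsup\ell/\E_P[N]\le I(P)$.

\textup{(b)} If $P$ is rich and the algorithms have at most $\omega\log\ell$ states, for any fixed $\omega<\infty$, then
\[
\limsup\frac{\ell}{\E_P[N]}\le I(P)-\frac{c_P}{(1+\omega)^2}.
\]

\textup{(c)} If the $p_i$ are mutually absolutely continuous and the algorithms have $W$ states, then $\E_P[N]\ge c_P\,\ell\log\ell/W$ for all small $\delta$.
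\end{theorem}
\begin{proof}[Proof sketch]
Consider two laws whose log-likelihood ratio is bounded by $c$. An energy argument shows that $\omega\log n$ states separate them with exponent $O(\omega c^3)$. On the other hand, an algorithm attaining $I(P)$ would separate certain such pairs with exponent of order $c^2$, for arbitrarily small $c$. This is impossible for fixed $\omega$.
\end{proof}

\begin{corollary}\label{cor}
Let $P$ be rich. There are $\delta$-correct $W(\delta)$-state algorithms with
\[
\E_P[N]\sim\frac{\log(1/\delta)}{I(P)}
\]
if and only if $W(\delta)/\log\log(1/\delta)\to\infty$. In that case FS-SEQ-SPEC has this property for all rich $P$ simultaneously.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorems \ref{th:upper}(a) and \ref{th:lower}(a). If $W/\log\ell$ is bounded along a subsequence, apply Theorem~\ref{th:lower}(b) to it.
\end{proof}

For mutually absolutely continuous $p_i$, the two theorems also show that \eqref{eq:trade} has the optimal order, and that $\E_P[N]=O(\ell)$ is possible exactly when $W=\Omega(\log\ell)$.

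\section{Conclusions}
We obtained the guarantee \eqref{eq:source} on all regular instances, at a prescribed error level, with an algorithm that stores no samples. On rich instances its constant is optimal, and the memory needed for that constant is $\log_2\log\log(1/\delta)$ bits plus any term tending to infinity. These results concern samples and memory only. We make no claim about the cost of constructing the tests, or about performance at moderate $\delta$. The exact exponent for $W\sim\omega\log\ell$ is left open.

\newpage
\onecolumn
\appendices
\begin{center}\Large\bfseries Technical Appendix\end{center}

\section{Proof that FS-SEQ-SPEC is correct and stops (Theorem \ref{th:stop})}
\emph{States.} Selection stores the best index so far, a counter and the state of one test. This takes at most $(z+1)H_z\max_{j\le z}w_j\le C_z$ states. Afterwards $\hat\jmath$ is kept, so that $t$ and $\hat\jmath$ determine the position in the schedule. Since $r_j\le5a_j^2\log\ell$, validation takes at most $(z+1)\max_{j\le z}(w_jr_j+2)\le C_z\log\ell\le W$ states. Since $C_z\ge6(z+1)$ for $z\ge1$,
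\begin{equation}\label{eq:Wp}
W'=W\ \text{ if }z=0,\qquad W'\ge5\log\ell\ \text{ if }z\ge1 .
\end{equation}
Thus $W'\ge4$. Each $\theta_{ij}$ has at most $W'$ states, so the fallback takes at most $(z+1)W'\le W$.

\emph{Error.} By Lemma~\ref{lem:amp}, $\tau_j^*$ has level at least $\ell+1$. The test $\theta_{ij}$ has level at least $x$, because $\lceil x/r\rceil(2r-\log b)\ge x$ when $\log b\le r$. Each test reads fresh observations, so the error probability is at most
\[
\delta/e+\delta\sum_{i,j\ge1}(3ij)^{-2}\le\delta(1/e+1/3)<\delta .
\]

\emph{Stopping.} Fix $P\in\cG$ and a family $j$ given by Lemma~\ref{lem:basic}(ii). By Lemma~\ref{lem:amp}, $\theta_{ij}$ rejects with probability at most $\max\{1/8,(x+1)x^{-2}\}\le1/2$, independently for different $i$. A test $\theta_{i'j'}$ scheduled no later than $\theta_{ij}$ has length at most $i^2j^2n_{ij}/(i'j')^2$. Summing over $i',j'$ shows that $\theta_{ij}$ finishes within $3i^2j^2n_{ij}$ steps of the start of the fallback. Given that the fallback is reached, its expected duration is therefore at most
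\begin{equation}\label{eq:TF}
T_F=3j^2\sum_{i\ge1}2^{1-i}\,i^2\,n_{ij}.
\end{equation}
For the amplified form of $\theta_{ij}$ we have $r\lceil x/r\rceil\le2x$ and $r\ge\min\{W'/9,\log x\}$, so
\begin{equation}\label{eq:nij}
n_{ij}=O_j\big(x+x\log x/W'\big).
\end{equation}
For either form, $n_{ij}\le e^{c_j'x}=e^{c_j'\ell}(3ij)^{2c_j'}$ with a constant $c_j'$. Hence $T_F<\infty$. Selection and validation have bounded length, so $\E_P[N]<\infty$. \qed

\section{Proof of the stopping time bounds (Theorem \ref{th:upper})}
\emph{Fallback.} Suppose that $W\ge5\log\log\ell$ and that $\ell$ is large. By \eqref{eq:Wp}, $W'\ge5\log\log\ell$. For the terms $i\le e^\ell$ of \eqref{eq:TF} we have
\[
\ell\le x\le4\ell,\qquad r\ge\tfrac54\log\log\ell-2,\qquad \log b\le\log\log\ell+O(1).
\]
So the amplified form is used, and \eqref{eq:nij} applies. For $i>e^\ell$ we have $n_{ij}\le(3ij)^{3c_j'}$, so these terms sum to $O_P(1)$. Thus
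\begin{equation}\label{eq:TF2}
T_F=O_P(\ell+\ell\log\ell/W').
\end{equation}
This proves (b) when $z=0$. When $z\ge1$, it gives $T_F=O_P(\ell)$.

\emph{Selection and validation.} Let $z\ge1$. The test $\tau_j^*$ has length at most $(\ell+1)/\rho_j+n_jr_j$. As $C_z\le\sqrt\ell$, the two stages together last at most $\sqrt\ell\log\ell+(\ell+1)/\rho_{\hat\jmath}$, where the second term is absent if $\hat\jmath=0$. Fix $0<\rho<J(P)$, which is possible by Lemma~\ref{lem:pos}, and take $j^*$ from Lemma~\ref{lem:basic}(i). If $z<j^*$, the duration is $O_P(\ell)$, and (b) follows.

Let $z\ge j^*$, and let $F$ be the event that every rejection frequency is within $1/(8a_j)$ of its mean. On $F$ the index $j^*$ passes the selection threshold, so $\rho_{\hat\jmath}>\rho$. Also on $F$, the rejection probability of $\tau_{\hat\jmath}$ is at most $3/(8a_{\hat\jmath})$. By Lemma~\ref{lem:amp}, validation then rejects with probability at most $u_{\hat\jmath}\ell^{-2}\le1/\ell$. Since $\Prob[F^c]\le\min\{1,\rho_1,\dots,\rho_z\}/z$,
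\[
\E_P[N]\le\sqrt\ell\log\ell+(\ell+1)\Big(\frac1\rho+\frac1z\Big)+\Big(\frac1z+\frac1\ell\Big)O_P(\ell).
\]
This completes (b). In (a) we have $z\to\infty$, so $\limsup\E_P[N]/\ell\le1/\rho$. Now let $\rho\uparrow J(P)$. Inequality \eqref{eq:source} follows from $\ell\le-\log\Prob[E_N]$. The remaining claims of (a) are in Lemmas \ref{lem:pos} and \ref{lem:lf}. \qed

\section{Proof of the lower bounds (Theorem \ref{th:lower})}\label{app:lower}
Call a function $g\ge0$ on $\cX^M$ \emph{admissible} if
\[
\E_P\Big[\psi\prod_{t\le n}g(X_t)\Big]\le\sup_{Q\in\Alt(P)}\E_Q[\psi]
\]
for every $n$ and every measurable $\psi(X_1,\dots,X_n)\in[0,1]$. This holds if $gP\le Q$ for some $Q\in\Alt(P)$. By Fatou's lemma, $P$-a.s.\ limits of admissible functions are admissible. Let $\psi_n$ be the conditional probability, given $X_1,\dots,X_n$, that the algorithm has stopped by time $n$ with output $\cD(P)$. For a $\delta$-correct algorithm and an admissible $g$,
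\begin{equation}\label{eq:adm}
\E_P[\psi_n]\ge\Prob_P[N\le n]-\delta,\qquad \E_P\Big[\psi_n\prod_{t\le n}g(X_t)\Big]\le\delta .
\end{equation}

(a) Take $Q\in\Alt(P)$ and $\KL(P\|Q)<\rho'<\rho<\infty$. Let $g$ be the density with respect to $P$ of the absolutely continuous part of $Q$, and let $n=\lfloor\ell/\rho\rfloor$. By \eqref{eq:adm} and the law of large numbers,
\[
\E_P[\psi_n]\le\delta e^{n\rho'}+\Prob_P\Big[\prod_{t\le n}g(X_t)<e^{-n\rho'}\Big]\to0 .
\]
Hence $\E_P[N]\ge(1-o(1))\ell/\rho$. Take the infimum over $\rho$ and $Q$.

(b) Take $h$ from Lemma~\ref{lem:lf}. Suppose first that $h$ is not a.s.\ constant. Choose $c$ so large that $h$ is not a.s.\ constant on $S=\{|\log h|\le c/2\}$. The function $\Lambda(\lambda)=\log\E_P[h^\lambda\mid S]$ has a continuous, positive second derivative on $[0,1]$. So in Lemma~\ref{lem:tilt}, with $g=h$,
\[
\bar I=I(P)-P(S)\big(\Lambda(\lambda)/\lambda-\Lambda'(0)\big)\le I(P)-c_0\lambda
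\]
for some $c_0>0$ and all $\lambda\in(0,1]$. That lemma bounds $\limsup\ell/\E_P[N]$ by $I(P)-c_0\lambda+\omega\lambda^2c^3/2$. Taking $\lambda$ to be a small constant multiple of $1/(1+\omega)$ gives a gap of order $1/(1+\omega)$.

If $h$ is constant, apply Lemma~\ref{lem:tilt} to the function $g_s$ of Lemma~\ref{lem:lf}, with $S=\cX^M$ and $\lambda=1$. The bound is $I(P)-c_1s^2+\omega c_2^3s^3/2$. Taking $s$ to be a small constant multiple of $1/(1+\omega)$ gives a gap of order $1/(1+\omega)^2$.

(c) Exchange two sequences of $P$ to get $R\in\Alt(P)$ with $r_i\ll p_i$ for all $i$. Clip each density $dr_i/dp_i$ to $[1/T,T]$ and renormalize. The result $Q$ tends to $R$ in total variation as $T\to\infty$. For large $T$ we thus have $Q\in\Alt(P)$ and $|\log(dP/dQ)|\le c$ for some finite $c$.

We may assume $\E_P[N]<\infty$. Put $n=\lceil2\E_P[N]\rceil\le3\E_P[N]$. By Markov's inequality $\E_P[\psi_n]\ge1/4$, while $\E_Q[\psi_n]\le e^{-\ell}$. Add two absorbing states, for stopping with output $\cD(P)$ and with any other output. Lemma~\ref{lem:key} gives $(W+2)n\ge(2-o(1))\ell\log\ell/c^3$, which proves (c). \qed

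\section{Technical results used in the main theorems}

\begin{lemma}\label{lem:pos}
For every $P\in\cG$, $J(P)\ge\Delta(P)^2/(2B)>0$.
\end{lemma}
\begin{proof}
Let $Q\in\Alt(P)$, and let $v_i$ be the total variation distance between $p_i$ and $q_i$ restricted to $\Pi_m$. Couple $p_i$ and $q_i$ so that the two samples share a cell with probability $1-v_i$. Since $\|\phi(x)-\phi(y)\|^2\le2B$,
\[
\|\mu(p_i)-\mu(q_i)\|\le\sqrt{2B}\,v_i+\int\varepsilon_m\,dp_i .
\]
The integral does not depend on $Q$, and it tends to zero by dominated convergence. So some pair $i\ne j$ has $\sqrt{2B}(v_i+v_j)\ge\Delta(P)-o(1)$. Pinsker's inequality gives $\KL(P^m\|Q^m)\ge2(v_i^2+v_j^2)\ge(v_i+v_j)^2$. Take the infimum over $Q$ and let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(i) We use Hoeffding's test \cite{hoeff65}. Fix $\cD$, $m$, $n$ and a rational $\rho'>0$. Count the observations in each cell of the product partition, and accept if their empirical law $\hat P$ satisfies
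\[
f(\hat P):=\inf_{Q\in\Alt(\cD)}\KL(\hat P\|Q^m)\ge\rho' .
\]
This test has finitely many states. By Lemma~\ref{lem:aux}(ii), it has level $a=n\rho'-|\Pi_m|^M\log(n+1)$. List all such tests with $a\ge4$.

On a finite simplex, KL is jointly lower semicontinuous, and it is continuous into $[0,\infty]$ in its second argument. So $f$ is a minimum over the compact closure of $\{Q^m:Q\in\Alt(\cD)\}$, and $f$ is lower semicontinuous. Given $P$ and $\rho$, take $\cD=\cD(P)$ and choose $m,\rho'$ with $\rho<\rho'<I_m(P)=f(P^m)$. The test accepts whenever $\hat P$ lies in a fixed neighborhood of $P^m$. Its rejection probability therefore decays exponentially in $n$, while $a/n\to\rho'$. Any large $n$ works.

(ii) We detect long runs, as in \cite{cover}. A family is indexed by $\cD$, $m$, a nonempty set $\mathcal C$ of cells of the product partition, and rationals $0<\alpha_C<\beta_C<1$ for $C\in\mathcal C$. We keep those indices for which every $Q\in\Alt(\cD)$ has $Q(C)\le\alpha_C$ for some $C\in\mathcal C$. Put
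\[
y=\log(8|\mathcal C|),\qquad l_C=\left\lceil\frac{x+\log(2y)}{\log(\beta_C/\alpha_C)}\right\rceil .
\]
For each $C$ in turn, read $\lceil y\beta_C^{-l_C}\rceil$ strings of $l_C$ observations. The cell passes if some string lies entirely in it. Accept if all cells pass.

Four states suffice: the current string is still in $C$, it has left $C$, the cell has passed, or an earlier cell has failed. The length is $e^{O(x)}$. A cell with $Q(C)\le\alpha_C$ passes with probability at most $2y(\alpha_C/\beta_C)^{l_C}\le e^{-x}$, so the level is $x$. If $P(C)\ge\beta_C$ for all $C\in\mathcal C$, the rejection probability under $P$ is at most $|\mathcal C|e^{-y}=1/8$.

Given $P\in\cG$, choose $m$ with $I_m(P)>0$. Then $P^m$ is outside the closure of $\{Q^m:Q\in\Alt(P)\}$. So there is $\eta>0$ such that every $Q\in\Alt(P)$ has a cell with $Q(C)\le P(C)-\eta$. Take $\mathcal C=\{C:P(C)\ge\eta\}$ and $P(C)-\eta<\alpha_C<\beta_C<P(C)$.
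\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:amp}]
Store the state of $\tau$ and the number of earlier rejections in the current group, which has $r$ possible values. Two idle states record that the current round has passed, or that an earlier round has failed. A group passes only if some set of more than $r(1-1/a)$ runs all accept. Under an alternative, this has probability at most $2^re^{-(a-1)r}\le e^{-(a-2)r}$. A union bound over groups and the independence of rounds give the level. Under $P$, a group fails with probability at most $e^{-r/(2a^2)}$, by Hoeffding's inequality. Independence of groups and a union bound over rounds finish the proof.
\end{proof}

The next lemma finds a least favorable density, which may have total mass below one. Admissibility is defined in Appendix~\ref{app:lower}. The oscillation of a function is its supremum minus its infimum.

\begin{lemma}\label{lem:lf}
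Let $P$ be rich. Then $J(P)=I(P)$, and there is an admissible $h>0$ with $\E_P[-\log h]=I(P)$. If $h$ is a.s.\ constant, there are $c_1,c_2>0$ and, for every small $s>0$, an admissible $g_s>0$ such that $-\log\E_P[g_s]\le I(P)-c_1s^2$ and $\log g_s$ has oscillation at most $c_2s$.
\end{lemma}
\begin{proof}
Suppose $\cX$ is finite. Then $J=I$ by the choice of $\Pi_m$. Let $Q^*$ be a limit point of a minimizing sequence for $I(P)$, and put $h=dQ^*/dP$. This function is admissible and $\E_P[-\log h]=I(P)$. It is not constant, because $\E_P[h]=1$ and $I(P)>0$. From now on, let $\bigcap_i\cH_i$ be infinite dimensional.

\emph{Step 1: limit densities.} Choose $R_m=(r_{m,i})_i\in\Alt(P)$ with $\KL(P^m\|R_m^m)\le J+1/m$. For an integer $T\ge1$, let $h^T_{m,i}$ equal $\min\{T,r_{m,i}(C)/p_i(C)\}$ on each cell $C\in\Pi_m$ with $p_i(C)>0$. Since $\log^+(u/T)\le u/T$,
\[
\sum_i\int-\log h^T_{m,i}\,dp_i\le J+1/m+M/T .
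\]
Pass to a subsequence along which $h^T_{m,i}$ converges weakly in $L^2(p_i)$ to some $h_i^T$, for all $i$ and $T$. On $\{0\le f\le T\}$ the functional $\int-\log f\,dp_i$ is convex and, by Fatou's lemma, lower semicontinuous in norm. It is therefore weakly lower semicontinuous, and $\sum_i\int-\log h_i^T\,dp_i\le J+M/T$. As $T\to\infty$, $h_i^T$ increases to some $h_i$ with $\int h_i\,dp_i\le1$. With $h(x)=\prod_ih_i(x_i)$ we obtain
\begin{equation}\label{eq:h}
\E_P[-\log h]\le J .
\end{equation}
In particular $h_i>0$ a.s.

Obtain $r^T_{m,i}\le r_{m,i}$ by scaling $r_{m,i}$ on each cell $C$ to have mass $\int_Ch^T_{m,i}\,dp_i$. Then
\[
\|\mu(r^T_{m,i})-\mu(h^T_{m,i}p_i)\|\le T\int\varepsilon_m\,dp_i\to0 .
\]
The operator $f\mapsto\mu(fp_i)$ from $L^2(p_i)$ to $\cH$ is Hilbert--Schmidt, so it turns weak convergence into norm convergence. Hence the mass and the embedding of $r^T_{m,i}$ converge to those of $h_i^Tp_i$. If $T_m\to\infty$ slowly enough, the mass and the embedding of $r^{T_m}_{m,i}$ converge to those of $h_ip_i$. For suitable constants $\gamma_{m,i}\to1$, the measures
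\[
r^\circ_{m,i}=r_{m,i}-r^{T_m}_{m,i}+\gamma_{m,i}h_ip_i
\]
are thus probability measures. They satisfy $r^\circ_{m,i}\ge\gamma_{m,i}h_ip_i$ and $\|\mu(r^\circ_{m,i})-\mu(r_{m,i})\|\to0$.

\emph{Step 2: perturbation directions.} Consider the vectors $\mu(fh_ip_i)$ with $f$ bounded and $\int fh_i\,dp_i=0$. A function in $\cH$ is orthogonal to all of them exactly when it is $p_i$-a.s.\ constant, so they form a dense subspace of $\cH_i$. Fix a linear isometry $V:\mathbb R^{M^2+M}\to\bigcap_i\cH_i$. By density, there are linear maps $F_i$ from $\mathbb R^{M^2+M}$ to such functions $f$ for which
\[
V_ia:=\mu(F_i(a)h_ip_i)\quad\text{satisfies}\quad\|V_i-V\|\le1/(20M).
\]
Let $\bar F$ bound $|F_i(a)|$ for all $i$ and all $\|a\|\le2$.

\emph{Step 3: exact alternatives.} Fix a small $s>0$. Put $\eta=s^2/(20BM)$ and $q_{m,i}=(1-\eta)r^\circ_{m,i}+\eta p_i$. Write $\Sigma(Q)=(\langle\mu(q_i),\mu(q_j)\rangle)_{i,j}$ for the Gram matrix of an instance. The entries of $E_m=\Sigma(R_m)-\Sigma(Q_m)$ have absolute value at most $4B\eta+o(1)$, which is at most $s^2/(4M)$ for large $m$.

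The $M^2$ linear conditions $\langle V_ia,\mu(q_{m,j})\rangle=0$ hold on some $M$-dimensional subspace. Let $\mathcal K$ be the compact convex set of symmetric $M\times M$ matrices that are entrywise within $1/(2M)$ of the identity. Each $X\in\mathcal K$ is positive definite. The columns of $X^{1/2}$, read in an orthonormal basis of that subspace, give vectors $a_i(X)$ with Gram matrix $X$. They are continuous in $X$, and $\|a_i\|^2\le3/2$. By the bound on $\|V_i-V\|$, the symmetric matrix $\Psi(X)=(\langle V_ia_i,V_ja_j\rangle)_{i,j}$ is entrywise within $1/(4M)$ of $X$. Therefore
\[
X\mapsto\mathrm{Id}+E_m/s^2+X-\Psi(X)
\]
maps $\mathcal K$ into itself. Brouwer's fixed point theorem gives $X$ with $\Psi(X)=\mathrm{Id}+E_m/s^2$. With $a_{m,i}=a_i(X)$, set
\begin{equation}\label{eq:qt}
\tilde q_{m,i}=q_{m,i}+sF_i(a_{m,i})h_ip_i\ \ge\ \big[\big((1-\eta)\gamma_{m,i}+sF_i(a_{m,i})\big)h_i+\eta\big]p_i .
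\end{equation}
For small $s$ and large $m$ these are probability measures. The cross terms in their Gram matrix vanish, so
\[
\Sigma(\tilde Q_m)=\Sigma(Q_m)+s^2\Psi(X)=\Sigma(R_m)+s^2\,\mathrm{Id}.
\]
Thus $d_{ij}^2(\tilde Q_m)=d_{ij}^2(R_m)+2s^2$ for all $i\ne j$. The two affinity matrices are proportional, so they give the same $L$. Hence $\tilde Q_m\in\Alt(P)$.

\emph{Step 4: conclusion.} Letting $m\to\infty$ in \eqref{eq:qt} gives $I\le\E_P[-\log h]-M\log(1-\eta-s\bar F)$. Let $s\to0$ and use \eqref{eq:h} and $J\le I$. We get $I=J=\E_P[-\log h]$.

For fixed $s$, take a subsequence along which $a_{m,i}\to a_i$ for all $i$. By \eqref{eq:qt},
\[
g_s(x)=\prod_i\big[\big(1-\eta+sF_i(a_i)(x_i)\big)h_i(x_i)+\eta\big]
\]
is a limit of admissible functions, so it is admissible. So is $h=\lim_{s\to0}g_s$. If $h$ is constant, then by independence each $h_i$ is a constant in $(0,1]$. Some $h_i$ is below $1$, because $I>0$. Then $\log g_s$ has oscillation $O(s)$, and for some $c_1>0$ and all small $s$,
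\[
\E_P[g_s]=\prod_i\big(h_i+\eta(1-h_i)\big)\ge e^{-I+c_1s^2}.\qedhere
\]
\end{proof}

In the next lemma, a machine has randomized, time-dependent transitions, and an initial state that is independent of the data. Step 1 uses the reduction to a binary pair known from differential privacy \cite{kov}. Counting local moves by a quadratic potential and the Cauchy--Schwarz inequality is an idea from the overhang problem \cite{overhang,fpr}. Here the potential is applied to the logarithm of the progress that remains to be made.

\begin{lemma}\label{lem:key}
Fix $c>0$ and $\gamma\in(0,1)$. Let $P,Q$ be probability measures with $e^{-c}Q\le P\le e^cQ$. Suppose that a $w$-state machine, after reading $n$ i.i.d.\ observations, is in a given set of states with probability at least $\gamma$ under $P$ and at most $e^{-x}$ under $Q$. Then
\[
wn\ge(2-o(1))\,\frac{x\log x}{c^3}\qquad(x\to\infty),
\]
where the $o(1)$ term depends only on $c$, $\gamma$ and $x$.
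\end{lemma}
\begin{proof}
\emph{Step 1: an observation acts at few thresholds.} Put $\alpha=e^c/(1+e^c)$ and $\beta=1-\alpha$. Then $R_+=(\alpha P-\beta Q)/(\alpha-\beta)$ and $R_-=(\alpha Q-\beta P)/(\alpha-\beta)$ are probability measures, with $P=\alpha R_++\beta R_-$ and $Q=\beta R_++\alpha R_-$. Let $\pi_t$ and $\pi'_t$ be the laws of the state at time $t$ under $P$ and $Q$. For $j\in\mathbb Z$, define
\[
G_t(j)=\sum_y\big(\pi_t(y)-e^{cj}\pi_t'(y)\big)_+,\qquad(\mathsf Tf)(j)=\alpha f(j-1)+\beta f(j+1).
\]
If $K_\pm$ are the transition matrices of step $t+1$ under $R_\pm$, then
\[
\pi_{t+1}-e^{cj}\pi'_{t+1}=\alpha\big(\pi_t-e^{c(j-1)}\pi_t'\big)K_++\beta\big(\pi_t-e^{c(j+1)}\pi_t'\big)K_- .
\]
Hence $G_{t+1}\le\mathsf TG_t$. Since $\alpha e^{-c}+\beta e^c=1$, we have $\mathsf TG_t(j)=G_t(j)$ unless some state $y$ satisfies $e^{c(j-1)}\pi_t'(y)<\pi_t(y)<e^{c(j+1)}\pi_t'(y)$. Let $\mathcal A_t$ be the set of these exceptional $j$. Each state contributes at most two, so $|\mathcal A_t|\le2w$.

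\emph{Step 2: a monotone comparison process.} List the elements of $\mathcal A_0$, then those of $\mathcal A_1$, and so on up to $\mathcal A_{n-1}$, as $j_1,\dots,j_U$. Thus $U\le2wn$. Let $\Phi_0(j)=G_0(j)=(1-e^{cj})_+$. Obtain $\Phi_k$ from $\Phi_{k-1}$ by replacing its value at $j_k$ with $\mathsf T\Phi_{k-1}(j_k)$. Direct calculation gives
\[
\mathsf T\Phi_0-\Phi_0=(\alpha-\beta)\mathbf 1_{\{0\}} .
\]
An update preserves the properties $0\le\Phi\le1$ and $\mathsf T\Phi\ge\Phi$. So $\Phi_k$ is nondecreasing in $k$.

Once $\mathcal A_0,\dots,\mathcal A_{t-1}$ have been processed, $\Phi\ge G_t$. This follows by induction on $t$. Outside $\mathcal A_t$ we have $G_{t+1}\le G_t$, and at $j\in\mathcal A_t$ the updated value is at least $\mathsf TG_t(j)\ge G_{t+1}(j)$.

Put $u_k=\Phi_U-\Phi_k$ and $\nu=\mathsf T\Phi_U-\Phi_U\ge0$. Each $u_k$ has finite support and values in $[0,1]$. From $\nu=\mathsf Tu_0-u_0+(\alpha-\beta)\mathbf 1_{\{0\}}$ we get $\sum_j\nu(j)\le1$, and also
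\[
\beta\big(u_0(j+1)-u_0(j)\big)\ge\alpha\big(u_0(j)-u_0(j-1)\big)\qquad(j\ne0).
\]
Working inward from the two ends of the support, we see that $u_0$ is nondecreasing on $j\le0$ and nonincreasing on $j\ge0$. Finally, $\mathsf T\Phi_k(j_k)=\Phi_k(j_k)$, so
\begin{equation}\label{eq:upd}
\mathsf Tu_k(j_k)=u_k(j_k)+\nu(j_k).
\end{equation}

\emph{Step 3: energy.} Put $\epsilon=(\log x)/x$ and $v_k=\log(1+u_k/\epsilon)$. For large $x$ we have $0\le v_k\le\log x$. Define
\[
\mathcal E_k=\sum_j\big(v_k(j+1)-v_k(j)\big)^2 .
\]
Then $\mathcal E_U=0$, and $\mathcal E_0\le2\log^2x$ because $v_0$ is unimodal. With $j=j_k$, equation \eqref{eq:upd} gives
\[
\alpha e^{v_k(j-1)}+\beta e^{v_k(j+1)}=e^{v_k(j)}+\nu(j)/\epsilon\le e^{v_k(j)+\nu(j)/\epsilon}.
\]
Let $\kappa=-\log(2\sqrt{\alpha\beta})=\log\cosh(c/2)\le c^2/8$. The arithmetic--geometric mean inequality, applied to the left side, yields
\[
v_k(j-1)+v_k(j+1)-2v_k(j)\le2\big(\kappa+\nu(j)/\epsilon\big).
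\]
The functions $v_{k-1}$ and $v_k$ differ only at $j$, by $\xi_k=v_{k-1}(j)-v_k(j)\ge0$. Therefore
\[
\mathcal E_{k-1}-\mathcal E_k=2\xi_k^2-2\xi_k\big(v_k(j-1)+v_k(j+1)-2v_k(j)\big)\ge2\xi_k^2-4\xi_k\big(\kappa+\nu(j)/\epsilon\big).
\]
The decrements at a site $j$ add up to $v_0(j)\le\log x$. Let $\Xi=\sum_k\xi_k=\sum_jv_0(j)$. Summing over $k$ and applying the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:cs}
\Xi^2\le U\sum_k\xi_k^2\le U\big(\log^2x+2\kappa\Xi+2x\big).
\end{equation}

\emph{Step 4: counting.} For $0\le j\le(x-\log(2/\gamma))/c$,
\[
u_0(j)=\Phi_U(j)\ge G_n(j)\ge\gamma-e^{cj-x}\ge\gamma/2 .
\]
Hence $\Xi\ge(1-o(1))x\log x/c$, and $\log^2x+2x=o(\Xi)$. By \eqref{eq:cs},
\[
2wn\ge U\ge(1-o(1))\frac{\Xi}{2\kappa}\ge(4-o(1))\frac{x\log x}{c^3}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $P\in\cG$, and let $g>0$ be admissible with $\E_P|\log g|<\infty$. Let $S\subseteq\cX^M$ have $P(S)>0$, and suppose that $\log g$ has oscillation at most $c>0$ on $S$. For $\lambda\in(0,1]$, let $\bar g$ equal $\E_P[g^\lambda\mid S]^{1/\lambda}$ on $S$ and $g$ outside $S$. Put $\bar I=\E_P[-\log\bar g]$. Then $\delta$-correct algorithms with at most $\omega\log\ell$ states satisfy
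\[
\limsup\frac{\ell}{\E_P[N]}\le\bar I+\frac{\omega\lambda^2c^3}{2}.
\]
\end{lemma}
\begin{proof}
We have $\bar I\ge0$, because $\E_P[\bar g]\le\E_P[g]\le1$. Fix $\eta>0$, and put $\rho=\bar I+\omega\lambda^2c^3/2+3\eta$ and $n=\lfloor\ell/\rho\rfloor$. It suffices to show that $\Prob_P[N\le n]\to0$. If this fails, then by \eqref{eq:adm} there is $\gamma>0$ with $\E_P[\psi_n]\ge2\gamma$ along a subsequence.

Let $\mathcal F$ record the set $\mathcal T=\{t\le n:X_t\in S\}$ and the values of $X_t$ at the other times $t\le n$. Given $\mathcal F$, the observations indexed by $\mathcal T$ are i.i.d.\ with law $P_S=P(\cdot\mid S)$. Absorb the recorded observations into the transitions, and add two absorbing states for stopping. The algorithm then becomes a machine with at most $\omega\log\ell+2$ states that reads $|\mathcal T|\le n$ observations.

Let $a=\E_P[\psi_n\mid\mathcal F]$ be the probability that this machine outputs $\cD(P)$. Let $a'$ be the same probability when its observations have the law $P_\lambda$ proportional to $g^\lambda P_S$. By $\psi_n\le\psi_n^\lambda$ and Jensen's inequality,
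\[
a'=\E_P\Big[\psi_n\prod_{t\in\mathcal T}\Big(\frac{g(X_t)}{\bar g(X_t)}\Big)^{\lambda}\,\Big|\,\mathcal F\Big]
\le\left(\frac{\E_P\big[\psi_n\prod_{t\le n}g(X_t)\mid\mathcal F\big]}{\prod_{t\le n}\bar g(X_t)}\right)^{\lambda}.
\]
By \eqref{eq:adm} and Markov's inequality, the numerator is at most $\delta e^{n\eta}$ with probability tending to one. By the law of large numbers, the denominator is at least $e^{-n(\bar I+\eta)}$ with probability tending to one. Also, $a\ge\gamma$ with probability at least $\gamma$. Since $\delta\le e^{-n\rho}$, for large $n$ some realization of $\mathcal F$ has
\[
a\ge\gamma,\qquad a'\le e^{-x},\qquad x=\lambda n\big(\omega\lambda^2c^3/2+\eta\big).
\]
We have $e^{-\lambda c}P_\lambda\le P_S\le e^{\lambda c}P_\lambda$ and $\log x\sim\log\ell$. Lemma~\ref{lem:key} therefore gives
\[
(\omega\log\ell+2)\,n\ge(1-o(1))\Big(\omega+\frac{2\eta}{\lambda^2c^3}\Big)n\log\ell ,
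\]
which is false for large $\ell$.
\end{proof}

\section{Standard results from the literature}
\begin{lemma}\label{lem:aux}
\textup{(i)} If $\bar X$ is the average of $n$ i.i.d.\ variables in $[0,1]$ and $\epsilon>0$, then $\Prob[\bar X-\E\bar X\ge\epsilon]\le e^{-2n\epsilon^2}$. The same bound holds for the lower tail.

\textup{(ii)} On an alphabet of size $d$, the empirical law of $n$ observations takes at most $(n+1)^d$ values. Under i.i.d.\ sampling from $Q$, each value $\hat P$ has probability at most $e^{-n\KL(\hat P\|Q)}$.

\textup{(iii)} If $p$ and $q$ are at total variation distance $v$, then $\KL(p\|q)\ge2v^2$.
\end{lemma}
\begin{proof}
Part (i) is Hoeffding's inequality \cite{hoeff63}. Part (ii) is the method of types and part (iii) is Pinsker's inequality; see \cite[Chapter 11]{ct}.
\end{proof}
\end{document}
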